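# THE EXACT ASYMPTOTIC ERROR IN RECONSTRUCTING A FUNCTION FROM ADAPTIVE SIGN DATA ON A FIXED CLOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function $f$ on $[0,1]$ is observed through $n$ bits $\operatorname{sgn}(f(t_i)+x_i)$. Each offset $x_i$ may depend on the earlier bits, but the times $t_i$ must be chosen before observation begins. Let $r\ge1$ be an integer and $1\le p<\infty$. For the class $|f|\le B$, $\|f^{(r)}\|_p\le L$, we show that the least worst-case $L^p$ error is asymptotic to
$$\mu_{r,p}\,L\left(\frac{\log_2\log n}{n}\right)^r,$$
where $\mu_{r,p}$ is the best constant in the Poincaré inequality of order $r$ with both ends clamped. For bounded functions of variation at most $L$, the least $L^1$ error is asymptotic to $L(\log_2\log n)/(2n)$. The iterated logarithm disappears if the times may also be chosen adaptively. If each bit is fed back with a delay of $d=(\log n)^{o(1)}$ observations, the same law holds with the base 2 replaced by the root $b>1$ of $b^{d+1}=b^d+1$.

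## 1. Introduction

Suppose that a signal $f(t)$, $0\le t\le1$, can be examined only by a comparator, which at time $t_i$ reports $s_i=\operatorname{sgn}(f(t_i)+x_i)$. The observer may adjust $x_i$ in response to the bits already seen. The comparator, however, runs on a clock that is set in advance. In this paper we determine what the fixed clock costs.

Masry and Cambanis (1981) and Masry (1981) studied reconstruction with random offsets. Karr and Serfling (1981) improved their rates by using deterministic offsets. They also treated functions of bounded variation, for which their $L^1$ bound has order $n^{-1/4}$ up to a logarithm. For continuous $f$ they introduced an adaptive bisection scheme with uniform error $O((\log n)/n)$ on Lip 1, and they pointed out that it needs no adaptation of the times. They did not ask whether anything is lost by this restriction, or what adaptive offsets achieve for bounded variation.

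The natural benchmark is $n^{-r}$, the error with which $n$ unrestricted bits describe a function having $r$ derivatives in $L^p$ (Birman and Solomyak (1967)). Earlier results for comparators with feedback either bound the slope or lose a logarithm. Dokuchaev (2015) analyzes a variant of the adaptive delta modulator of Jayant (1970). He obtains an error proportional to the sampling interval where the slope is bounded, with a logarithmic recovery time after a jump. Paes Leme, Sivan, Teng and Worah (2021) track a sequence with arbitrary increments, using the threshold itself as the estimate. Their mean error exceeds the mean increment by logarithmic factors, including one of $\log n$. We know of no earlier bound $o((\log n)/n)$ for bounded variation on a fixed clock, and of no lower bound of larger order than $1/n$.

For $1\le p<\infty$ and the class $|f|\le B$, $\|f^{(r)}\|_p\le L$, we prove that the minimax $L^p$ error satisfies
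$$e_n\sim \mu_{r,p}\,L\left(\frac{\log_2\log n}{n}\right)^r. \tag{1.1}$$
By Lemma 4.3 below, the right side is also the error attainable from the exact values of $f,f',\dots,f^{(r-1)}$ at $n/\log_2\log n$ equally spaced points. Thus a complete Taylor polynomial costs $\log_2\log n$ comparisons, whatever the value of $r$. The reason is that the local roughness of $f$ can have any of about $\log n$ orders of magnitude, all equally important to the error. Almost every comparison is spent in identifying this order of magnitude.

Section 2 fixes the notation. The lower bound is proved in Section 3, where we also allow randomization, arbitrary one-bit quantizers and any order of interrogation. Section 4 constructs a deterministic procedure that attains the bound, making one comparison at each time in the natural order. The main difficulty is that $f$ moves while its scale is being sought, whereas the sharp constant permits only a vanishing fraction of wasted comparisons. Section 5 treats delayed feedback; a delay of one observation changes the base 2 in (1.1) to the golden ratio. Section 6 examines the hypotheses.

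Several ingredients are borrowed. Bisection through a moving signal (Lemma 4.1) comes from Section 5 of Karr and Serfling (1981). Searching for an exponent before a value is familiar from Bentley and Yao (1976), and sparse product priors from Donoho and Johnstone (1994). Lemma 4.3 follows the knot-selection method of Pinkus (1985), and the recurrence in Lemma 5.1 is due to Ambainis, Bloch and Schweizer (2002). We prove all of these lemmas in the forms that we need.

## 2. Formulation of the problem

Fix an integer $r\ge1$, an exponent $1\le p<\infty$, and constants $B,L>0$. Let $\mathcal F$ be the class of functions on $[0,1]$ such that $f^{(r-1)}$ is absolutely continuous and
$$|f|\le B,\qquad \|f^{(r)}\|_p\le L.$$

A *procedure* has three parts:

- a *clock* $t_1\le t_2\le\cdots$ of at most $n$ times in $[0,1]$, not depending on $f$;
- rules giving each $x_i$ as a function of $s_1,\dots,s_{i-1}$, where $s_i=\operatorname{sgn}(f(t_i)+x_i)$;
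- an estimator $\hat f$, which is a function of all the $s_i$.

We put $\operatorname{sgn}0=-1$, so that each observation is one bit. The minimax error is
$$e_n=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F}\|\hat f-f\|_p.$$

Call a function $u$ on $[0,1]$ *clamped* if $u^{(r-1)}$ is absolutely continuous and $u,u',\dots,u^{(r-1)}$ vanish at both endpoints. Define
$$\mu=\mu_{r,p}=\sup\{\|u\|_p:\ u\text{ clamped},\ \|u^{(r)}\|_p\le1\}. \tag{2.1}$$
For example, $\mu_{1,2}=1/\pi$, and Lemma 4.3 gives $\mu_{r,1}=2^{1-2r}/r!$.

Logarithms without a subscript are natural. We write
$$\kappa=\log\log n,\qquad K=\kappa/\log2,\qquad H=K/n.$$
The polynomials of degree less than $r$ form the space $\mathcal P$, and $T_\zeta f\in\mathcal P$ is the Taylor polynomial of $f$ at $\zeta$. Constants $C$ depend only on $r,p,B,L$, while constants $C_\epsilon$ may also depend on $\epsilon$. Limits are taken as $n\to\infty$ with $\epsilon$ fixed, and are uniform over $\mathcal F$.

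## 3. The lower bound

In this section only, we admit *generalized procedures*. The clock is still fixed, and each of its entries yields at most one bit. But the entries may be visited in any adaptively chosen order, the bit may be any adaptively chosen binary function of $f(t_i)$, and these choices and the estimator may be randomized.

**THEOREM 3.1.** *Let $c<1$. For every sequence of generalized procedures,*
$$\sup_{f\in\mathcal F}P\{\|\hat f-f\|_p\ge c\,\mu LH^r\}\to1.$$
*In particular, $\liminf e_n/H^r\ge\mu L$.*

**PROOF.** Fix $0<\epsilon<1/2$. Smooth functions with compact support in $(0,1)$ are dense among the clamped functions. We may therefore choose such a function $\psi$ with $\|\psi^{(r)}\|_p=1$ and $\|\psi\|_p\ge(1-\epsilon)\mu$. Put
$$k=\lfloor(1-\epsilon)K\rfloor,\qquad h=1/\lceil(1+\epsilon)n/k\rceil,$$
and divide $[0,1]$ into open intervals of length $h$. At most $n/k$ of them contain more than $k$ entries of the clock. Let $I_1,\dots,I_J$ be the others, so that $J\ge\epsilon n/k$.

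Transplant $\psi$ to $I_j$ and multiply it by $h^{r-1/p}$. The resulting function $\psi_j$ satisfies
$$\|\psi_j^{(r)}\|_p=1,\qquad \|\psi_j\|_p=h^r\|\psi\|_p.$$

Let $\Lambda=2/\epsilon$, and let $N$ be the largest integer with $\Lambda^{Np}\le\sqrt n$. Then $N$ has order $\log n$. Take $f=\sum_j a_j\psi_j$, where the $a_j$ are independent and
$$a_j=A_l:=\Lambda^lLJ^{-1/p}\quad\text{with probability}\quad \pi_l:=\frac{1-\epsilon}{N\Lambda^{lp}},\qquad 1\le l\le N.$$
With the remaining probability, $a_j=0$. Each level contributes equally to the $p$th moment:
$$\pi_lA_l^p=\frac{(1-\epsilon)L^p}{NJ}. \tag{3.1}$$
Hence $W=\|f^{(r)}\|_p^p=\sum_j a_j^p$ has mean $(1-\epsilon)L^p$. Its variance is at most $A_N^pL^p\le L^{2p}\sqrt n/J\to0$. Also $|f|\le A_N\|\psi\|_\infty\to0$. Therefore $P\{f\in\mathcal F\}\to1$.

Call $j$ a *success* if
$$\|\hat f-a_j\psi_j\|_{L^p(I_j)}<(1-\epsilon)a_j\|\psi_j\|_p.$$
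Condition on the randomization and on all $a_i$ with $i\ne j$. The whole run of the procedure is then determined by the answers obtained inside $I_j$, of which there are at most $k$. So $\hat f$ takes at most $2^k$ values as $a_j$ varies.

The open balls in $L^p(I_j)$ with centers $A_l\psi_j$ and radii $(1-\epsilon)A_l\|\psi_j\|_p$ are disjoint. Indeed, for $l'<l$ the choice of $\Lambda$ gives
$$(1-\epsilon)(A_l+A_{l'})\le A_l-A_{l'}.$$
Thus at most $2^k$ of the $N$ levels lead to success. If $Y$ is the sum of $a_j^p$ over the successes, then (3.1) yields
$$EY\le L^p2^k/N\le L^p(\log n)^{1-\epsilon}/N\to0. \tag{3.2}$$

With probability tending to one, we therefore have $f\in\mathcal F$ and
$$\|\hat f-f\|_p\ge(1-\epsilon)h^r\|\psi\|_p(W-Y)^{1/p}\ge(1-\epsilon)^2(1-2\epsilon)^{1/p}\mu Lh^r.$$
Since $h/H\to(1-\epsilon)/(1+\epsilon)$, the theorem follows on taking $\epsilon$ small. //

## 4. An asymptotically optimal procedure

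We now show that ordinary comparisons, made in order of time, attain the bound of Theorem 3.1.

**THEOREM 4.1.** *Let $\epsilon\in\{1/4,1/5,\dots\}$. For all sufficiently large $n$ there is a procedure with*
$$\sup_{f\in\mathcal F}\|\hat f-f\|_p\le(\mu L+C\epsilon)H^r.$$
*Its times are distinct, and they are equally spaced except for $O(\log n)$ times near the endpoints. Its clock and its rules for the offsets do not depend on $p$ or $L$.*

Three lemmas are needed. The first converts comparisons made at different times into one quantized value. A finite set of thresholds divides $\mathbb R$ into *cells* of the form $(y,y']$, together with two half-lines.

**LEMMA 4.1.** *Let $g$ be continuous on an interval $I$, and let a division of $\mathbb R$ into at most $2^m$ cells be given. From $m$ adaptive comparisons at prescribed times in $I$, one can find a cell that contains $g(\tau)$ for some $\tau\in I$.*

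**PROOF.** Carry out binary search as though $g$ were constant. If the final cell has a finite lower endpoint $y$, then $g>y$ was observed at some time. If it has a finite upper endpoint $y'$, then $g\le y'$ was observed at some time. The connected set $g(I)$ thus lies neither wholly below nor wholly above the cell. //

Next we describe a quantizer with memory. Its parameters are integers $Q\ge2$ and $R\ge1$ and numbers $\eta>0$ and $0<\theta<1$. Put
$$\rho=\log(1/\theta),\qquad N=\log(1+n/\eta).$$
The inputs $z_1,z_2,\dots$ are arbitrary numbers with $|z_i|<n$.

At step $i$ the thresholds are $\pm\eta(e^u-1)$, where $u$ ranges over a finite set $U_i\subset[0,N]$ containing $0$ and $N$. The cell containing $z_i$ is then revealed. It corresponds to two consecutive points $\alpha_i<\beta_i$ of $U_i$, and its length is $\eta(e^{\beta_i}-e^{\alpha_i})$.

To form $U_i$, divide each of the intervals
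$$[0,N]\qquad\text{and}\qquad[\alpha_j-\rho,\ \beta_j+\rho],\quad \max(1,i-R)\le j<i,$$
into $Q$ equal parts. Retain all the division points, endpoints included, that lie in $[0,N]$. There are then at most $2(R+1)(Q+1)$ cells at each step.

The quantizer never has to decide whether its earlier information is out of date. It obeys the following bound for all scales $M$ simultaneously.

**LEMMA 4.2.** *Assume $Q\ge16\rho/\theta$, and let $M\ge0$. Suppose that $|z_i|\le M$ throughout a run of at most $R$ consecutive steps. Then the number of these steps whose cell is longer than $\theta(M+\eta)$ is at most*
$$D=\frac{\log(4N/\theta)}{\log Q}.$$

**PROOF.** Call such a step *long*. Put $v=\log(1+M/\eta)$ and $\omega_i=\beta_i-\alpha_i$. A long step has $\alpha_i\le v$ and $e^{\beta_i}-e^{\alpha_i}>\theta e^v$. Consequently
$$\alpha_i\le v<\beta_i+\rho,\qquad \omega_i>\log(1+\theta)\ge\theta/2. \tag{4.1}$$

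Let $j<i$ be long steps of the run. By (4.1), $\alpha_i<\beta_j+\rho$ and $\beta_i>\alpha_j-\rho$. So $(\alpha_i,\beta_i)$ meets $(\alpha_j-\rho,\beta_j+\rho)$, but it contains none of the division points of that interval. It follows that
$$\omega_i\le(\omega_j+2\rho)/Q.$$
The first long step has $\omega_i\le N/Q$. By induction, the $k$th has
$$\omega_i\le NQ^{-k}+4\rho/Q\le NQ^{-k}+\theta/4.$$
Comparison with (4.1) gives $Q^k<4N/\theta$. //

The last lemma shows how to bridge a gap between two known Taylor polynomials. Given knots $0<\xi_1<\dots<\xi_r<1$ and $P,\tilde P\in\mathcal P$, there is a unique function
$$S(P,\tilde P)(t)=P(t)+\sum_{i=1}^r c_i(t-\xi_i)_+^{r-1}$$
that equals $\tilde P$ to the right of $\xi_r$. This is because the polynomials $(t-\xi_i)^{r-1}$ form a basis of $\mathcal P$. The map $S$ is linear.

**LEMMA 4.3.** *There are knots, depending only on $r$ and $p$, such that*
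$$\|F-S(T_0F,T_1F)\|_p\le\mu_{r,p}\|F^{(r)}\|_p$$
*whenever $F^{(r-1)}$ is absolutely continuous on $[0,1]$. Moreover, $\mu_{r,1}=2^{1-2r}/r!$.*

**PROOF.** Let $\mathcal I$ be the integral operator on $[0,1]$ with kernel $k(t,s)=(t-s)_+^{r-1}/(r-1)!$. For any knots, let $l_1,\dots,l_r$ be the Lagrange basis of $\mathcal P$, and put
$$G(t,s)=k(t,s)-\sum_i k(t,\xi_i)l_i(s),\qquad \Omega(s)=\prod_i(\xi_i-s).$$
We also write $G$ for the operator with this kernel. Taylor's formula gives
$$F-GF^{(r)}=T_0F+\sum_i k(\cdot,\xi_i)\int_0^1 l_iF^{(r)}.$$
Since $\sum_i(t-\xi_i)^{r-1}l_i(s)=(t-s)^{r-1}$, the right side equals $T_1F$ for $t>\xi_r$. Therefore
$$F-S(T_0F,T_1F)=GF^{(r)}.$$
Taking $F$ clamped shows that $\|G\|\ge\mu$, where the norm is that of an operator on $L^p$. We must choose knots for which equality holds.

By Newton's remainder formula, $G(t,s)/\Omega(s)$ is $(-1)^r$ times the divided difference of $k(t,\cdot)$ at $\xi_1,\dots,\xi_r,s$. As a function of $t$, this is a positive multiple of a B-spline. It is nonnegative, and it is positive in the interior of the convex hull of those $r+1$ points (Curry and Schoenberg (1966)). In particular,
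$$G(t,s)=\Gamma(t,s)\operatorname{sgn}\Omega(s),\qquad \Gamma=|G|. \tag{4.2}$$
Note also that $G^*\phi$ is $\mathcal I^*\phi$ minus its interpolant from $\mathcal P$ at the knots.

The clamped functions are exactly the functions $\mathcal Iv$ with $v\perp\mathcal P$. With $q$ conjugate to $p$, duality gives
$$\mu=\sup_{\|\phi\|_q\le1}\operatorname{dist}_{L^q}(\mathcal I^*\phi,\mathcal P). \tag{4.3}$$

*The case $p=1$.* Take the Chebyshev nodes of $[0,1]$ as knots. Since $\mathcal I^*1=(1-s)^r/r!$, (4.2) gives
$$\|G\|=\|G^*1\|_\infty=\|\Omega\|_\infty/r!=2^{1-2r}/r!.$$
By Chebyshev's theorem this equals $\operatorname{dist}_{L^\infty}(\mathcal I^*1,\mathcal P)$, which is at most $\mu$ by (4.3).

*The case $1<p<\infty$.* Since $\mathcal I^*$ is compact, the supremum in (4.3) is attained at some $\phi$ of norm one. Let $y$ be the residual of the best $L^q$ approximation to $\mathcal I^*|\phi|$ from $\mathcal P$. Then
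$$v=|y|^{q-1}\operatorname{sgn}y$$
is orthogonal to $\mathcal P$. Hence the continuous function $y$ has at least $r$ distinct zeros in $(0,1)$. Take $r$ of them as knots, so that $y=G^*|\phi|$. By (4.2) and (4.3),
$$\mu\le\|G^*\phi\|_q\le\|y\|_q\le\mu.$$
We may thus replace $\phi$ by $|\phi|$. Then $|y|=\Gamma^*\phi$, $v\Omega\ge0$, and $\|y\|_q=\mu$.

The function $u=\mathcal Iv=Gv=\Gamma|v|$ is clamped, and
$$\int u\phi=\int vy=\mu^q,\qquad \|u\|_p\le\mu\|v\|_p=\mu^q.$$
Equality therefore holds in Hölder's inequality, and $u^{p-1}=\mu^p\phi$.

We check that $v\ne0$ almost everywhere. The function $v\Omega$ is nonnegative and not identically zero, while $\int v(s)\Omega(s)/(\xi_1-s)\,ds=0$. So $v$ does not vanish identically on $(0,\xi_1)$. The same holds on $(\xi_r,1)$. Positivity of the B-splines shows that $u$, and hence $\phi$, is positive almost everywhere on a neighborhood of $[\xi_1,\xi_r]$. The same positivity then gives $|y|=\Gamma^*\phi>0$ off the knots.

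Finally, for $g\in L^p$, Hölder's inequality gives
$$|Gg|^p\le(\Gamma|v|)^{p-1}\,\Gamma(|g|^p|v|^{1-p})=\mu^p\phi\,\Gamma(|g|^p|v|^{1-p}).$$
Integrating, and using $\Gamma^*\phi=|y|=|v|^{p-1}$, we obtain $\|Gg\|_p\le\mu\|g\|_p$. //

**PROOF OF THEOREM 4.1.** Throughout, $n$ is large in terms of $\epsilon,r,p,B,L$.

*Step 1 (The clock).* Set
$$\eta=n^{-r-1},\quad \theta=1/\kappa,\quad R=\lceil\kappa\rceil,\quad m=\lceil\sqrt\kappa\rceil,\quad Q=\lfloor2^m/\kappa^2\rfloor.$$
Then $m$ comparisons suffice to apply Lemma 4.1 to $2(R+1)(Q+1)$ cells. Apart from this, we use only the following properties of $m$ and $Q$:
$$K/m\to\infty,\qquad K/m=o(R),\qquad Q\ge16\rho/\theta,\qquad \log Q\sim m\kappa/K. \tag{4.4}$$
Since $\log(4N/\theta)\sim\kappa$, they imply $D\sim K/m$.

Put $w=\lceil\epsilon K/m\rceil$ and $A=\epsilon^{-1}+2$. Divide $[0,1]$ into *stages* of equal length $\ell$. Every stage other than the first and last is called *inner*. An inner stage consists of $w$ equal *rounds*, each containing $m$ equally spaced times.

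Each of the two end stages contains $r$ equally spaced *bursts*. A burst is an interval of length $\eta\ell$ with enough distinct times to apply Lemma 4.1 to cells of length $\eta$ covering $[-B-1,B+1]$. The bursts use $O(\log n)$ times in all.

We take as many stages as $n$ observations allow. Then
$$\ell\sim\epsilon H,\qquad 2A\ell\le4H.$$
Let $E_0$ be the first stage. Group the inner stages into consecutive *epochs* $E_1,E_2,\dots$ of $A$ stages each, the last possibly shorter.

*Step 2 (The offsets).* At the start of $E_j$, $j\ge1$, we shall have a *predictor* $\Pi_j\in\mathcal P$ computed from earlier bits. Write
$$M_j=\sup_{E_j}|f-\Pi_j|,$$
with $M_j=0$ for all other indices. In each round of $E_j$, apply Lemma 4.1 to $f-\Pi_j$, using the current cells of the quantizer. Comparison with a threshold $y$ is effected by the offset $x_i=-\Pi_j(t_i)-y$.

A round is thus one step of the quantizer. Its input is the value of $f-\Pi_j$ at an unknown point of the round. The memory of the quantizer is retained across epochs. The requirement $M_j<n$ is verified inductively in Step 3.

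The *defect* $\delta_\sigma$ of an inner stage $\sigma$ is the $\lceil\epsilon w\rceil$th smallest of its $w$ cell lengths. Suppose that the prediction error is at most $M$ on $A$ consecutive inner stages. Then, among those stages,
$$\min_\sigma\delta_\sigma\le\theta(M+\eta). \tag{4.5}$$
Otherwise their $Aw\le R$ rounds would include at least
$$A(1-\epsilon)w\ge(1+\epsilon-2\epsilon^2)K/m>D$$
long steps, contrary to Lemma 4.2.

In a stage $\sigma\subset E_j$, select $r$ rounds that have cell lengths at most $\delta_\sigma$ and indices differing by at least $\lfloor\epsilon w/r\rfloor$. Since $w\to\infty$, these rounds are at least $\epsilon\ell/(2r)$ apart. Let $c_i$ be their midpoints, and let $\tau_i$ be the points supplied by Lemma 4.1.

Define $P_\sigma\in\mathcal P$ by requiring $(P_\sigma-\Pi_j)(c_i)$ to be the midpoint of the $i$th selected cell. This polynomial is computed from the data. For the analysis, let $P_\sigma^*\in\mathcal P$ interpolate $f$ at the $\tau_i$.

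Write $|P|_\sigma$ for the supremum of a polynomial $P$ within distance $4H$ of $\sigma$. The polynomial $P_\sigma^*-\Pi_j$ is bounded by $M_j$ at the separated points $\tau_i$. Its derivative on $\sigma$ is therefore at most $C_\epsilon M_j/\ell$. As $|c_i-\tau_i|\le\ell/w$, we get
$$|(P_\sigma-P_\sigma^*)(c_i)|\le\delta_\sigma+C_\epsilon M_j/w.$$
Lagrange's formula now gives
$$|P_\sigma-P_\sigma^*|_\sigma\le C_\epsilon(\delta_\sigma+M_j/w). \tag{4.6}$$

In an end stage, define $P_\sigma$ and $P_\sigma^*$ in the same way from the bursts, with predictor zero. The same calculation gives
$$|P_\sigma-P_\sigma^*|_\sigma\le C_\epsilon\eta. \tag{4.7}$$

Take $\Pi_1=P_{E_0}$. For $j\ge1$, take $\Pi_{j+1}=P_\sigma$, where $\sigma$ has the least defect in $E_j$. This completes the rules for the offsets.

*Step 3 (Stability).* For every interval $I$ with $\sigma\subset I\subset[0,1]$, Rolle's theorem gives
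$$\sup_I|(f-P_\sigma^*)^{(i)}|\le|I|^{r-1-i}\int_I|f^{(r)}|,\qquad 0\le i<r. \tag{4.8}$$
Apply this with $i=0$ and $I=E_j\cup E_{j+1}$, and use (4.5)–(4.7). Since $C_\epsilon(\theta+1/w)\le1/2$ for large $n$, we obtain
$$M_{j+1}\le\tfrac12M_j+C_\epsilon\eta+(4H)^{r-1}\int_{E_j\cup E_{j+1}}|f^{(r)}|.$$
This inequality uses the quantizer only up to the end of $E_j$. By induction, $M_j\le2(C_\epsilon\eta+L)<n$ for every $j$, as required.

The last term of the recursion is at most $(4H)^{r-1/p}\|f^{(r)}\|_{L^p(E_j\cup E_{j+1})}$. There are $O(1/H)$ epochs. Taking $\ell^p$ norms in $j$ therefore gives
$$\Big(H\sum_jM_j^p\Big)^{1/p}\le C_\epsilon H^r. \tag{4.9}$$

*Step 4 (The estimator).* Choose stages $\sigma_0,\sigma_1,\dots$ as follows. Begin with $\sigma_0=E_0$. If the last stage is among the $A$ stages following $\sigma_k$, take it as $\sigma_{k+1}$ and stop. Otherwise let $\sigma_{k+1}$ be a stage of least defect among those $A$ stages.

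Let $J_k$ be the convex hull of $\sigma_k\cup\sigma_{k+1}$, so that $|J_k|\le(A+1)\ell$. Let $S_k$ be the operator of Lemma 4.3 transplanted to $J_k$. Define
$$\hat f=\begin{cases}P_{\sigma_k}&\text{on }\sigma_k,\\ S_k(P_{\sigma_k},P_{\sigma_{k+1}})&\text{between }\sigma_k\text{ and }\sigma_{k+1}.\end{cases} \tag{4.10}$$

*Step 5 (Comparison with Taylor polynomials).* Suppose that $\sigma_k\subset E_j$ is inner. The $A$ stages from which it was selected lie in $E_j$ and the neighboring epochs. By (4.5) and (4.6),
$$|P_{\sigma_k}-P_{\sigma_k}^*|_{\sigma_k}\le C_\epsilon\big[(\theta+1/w)(M_{j-1}+M_j+M_{j+1})+\eta\big].$$
An epoch contains at most $A$ selected stages. Hence (4.7) and (4.9) give
$$\Big(H\sum_k|P_{\sigma_k}-P_{\sigma_k}^*|_{\sigma_k}^p\Big)^{1/p}=o(H^r). \tag{4.11}$$

By Rolle's theorem, there is a point $\zeta_k\in\sigma_k$ at which $f$ and $P_{\sigma_k}^*$ have the same derivative of order $r-1$. Put $T_k=T_{\zeta_k}f$. In the expansion of $P_{\sigma_k}^*-T_k$ about $\zeta_k$, the term of degree $r-1$ vanishes. Thus (4.8), with $I=\sigma_k$, gives
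$$|P_{\sigma_k}^*-T_k|_{\sigma_k}\le\sum_{i=0}^{r-2}\ell^{r-1-i}\frac{(5H)^i}{i!}\int_{\sigma_k}|f^{(r)}|\le C\epsilon H^{r-1/p}\|f^{(r)}\|_{L^p(\sigma_k)}.$$
For $r=1$ the sum is empty. In all cases the constant is independent of $\epsilon$. Together with (4.11), this shows that
$$\Big(H\sum_k|P_{\sigma_k}-T_k|_{\sigma_k}^p\Big)^{1/p}\le C\epsilon H^r+o(H^r). \tag{4.12}$$

*Step 6 (The error).* Let $\tilde f$ be given by (4.10) with $T_k$ in place of $P_{\sigma_k}$. By linearity and scaling,
$$\sup_{J_k}|S_k(P,\tilde P)|\le C\big(\sup_{J_k}|P|+\sup_{J_k}|\tilde P|\big).$$
So (4.12) implies
$$\|\hat f-\tilde f\|_p\le C\epsilon H^r+o(H^r).$$

On $J_k$, apply Lemma 4.3 to the function that equals $T_k$ to the left of $\zeta_k$, equals $f$ on $[\zeta_k,\zeta_{k+1}]$, and equals $T_{k+1}$ to the right of $\zeta_{k+1}$. It shows that the $L^p$ norm of $f-\tilde f$ between $\sigma_k$ and $\sigma_{k+1}$ is at most
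$$\mu\,((A+1)\ell)^r\|f^{(r)}\|_{L^p(\zeta_k,\zeta_{k+1})}.$$
On $\sigma_k$ itself, Taylor's formula bounds that norm by $\ell^r\|f^{(r)}\|_{L^p(\sigma_k)}$. The intervals $(\zeta_k,\zeta_{k+1})$ are disjoint, and so are the stages. Consequently
$$\|f-\tilde f\|_p\le\big(\mu(A+1)^r+1\big)\ell^rL=\big(\mu(1+3\epsilon)^r+\epsilon^r+o(1)\big)LH^r.$$
The triangle inequality completes the proof. //

Theorems 3.1 and 4.1 together give the result announced in (1.1).

**COROLLARY 4.1.** *For every integer $r\ge1$, every $1\le p<\infty$ and all $B,L>0$,*
$$e_n\sim\mu_{r,p}\,L\left(\frac{\log_2\log n}{n}\right)^r.$$

Continuity was used in Lemma 4.1, but the conclusion extends to signals with jumps.

**COROLLARY 4.2.** *Over all functions with $|f|\le B$ and pointwise total variation at most $L$, continuous or not, the minimax $L^1$ error on a fixed clock is asymptotic to*
$$\frac{L\log_2\log n}{2n}.$$

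**PROOF.** This class contains $\mathcal F$ with $r=p=1$, and $\mu_{1,1}=1/2$. This gives the lower bound.

For the upper bound, fix a procedure and a function $f$ in the class. Interpolate $f$ linearly on partitions that contain the clock and have mesh tending to zero. The interpolants belong to $\mathcal F$, produce the same bits as $f$, and converge to $f$ in $L^1$. The error at $f$ is therefore at most the worst error on $\mathcal F$. //

## 5. Delayed feedback

A bit may take some time to reach the device that sets the offsets. We say that a procedure has *delay* $d$ if $x_i$ depends only on $s_1,\dots,s_{i-d-1}$. Let $e_n(d)$ be the minimax error over $\mathcal F$ for such procedures. Let $b_d\in(1,2]$ be the root of
$$b^{d+1}=b^d+1.$$
Thus $b_0=2$, $b_1=(1+\sqrt5)/2$, and $\log b_d\sim(\log d)/d$ as $d\to\infty$.

**THEOREM 5.1.** *Let $d=d(n)\ge0$ be integers with $\log(d+2)=o(\log\log n)$. Then, for $r\ge1$ and $1\le p<\infty$,*
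$$e_n(d)\sim\mu_{r,p}\,L\left(\frac{\log\log n}{n\log b_d}\right)^r.$$

Write $b=b_d$, and define
$$\nu(i)=1\quad(i\le0),\qquad \nu(i)=\nu(i-1)+\nu(i-d-1)\quad(i\ge1).$$
Induction gives $b^i\le\nu(i)\le b^{i+d}$ for $i\ge-d$. Since $b^d(b-1)=1$, we have $b^d-1\le d(b-1)b^d=d$. Hence
$$b^i\le\nu(i)\le(d+1)b^i\quad(i\ge0),\qquad b^d\le d+1,\qquad b-1\ge\frac1{d+1}. \tag{5.1}$$

The following lemma adapts the delayed search of Ambainis, Bloch and Schweizer (2002) to a moving signal.

**LEMMA 5.1.** *(a) Suppose that a real number $a$ undergoes $k$ binary tests, each monotone in $a$ and chosen with delay $d$. Then at most $\nu(k)$ strings of answers occur as $a$ varies.*

*(b) Lemma 4.1 holds with delay $d$ if $2^m$ is replaced by $\nu(m)$.*

**PROOF.** (a) The values of $a$ giving a specified string of answers form an interval. The $i$th test is determined by the first $i-d-1$ answers. For each string of those answers, the test splits at most one of the intervals belonging to strings of length $i-1$. Induction gives the bound.

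(b) Let $\mathcal C_i=\{\mathbb R\}$ for $i\le0$. Obtain the partition $\mathcal C_i$ from $\mathcal C_{i-1}$ by inserting one new threshold inside each cell of $\mathcal C_{i-d-1}$. Then $\mathcal C_i$ has $\nu(i)$ cells. After an increasing change of variable, we may assume that $\mathcal C_m$ refines the given division.

We construct nested cells $C_i\in\mathcal C_i$, with $C_i=\mathbb R$ for $i\le0$. The $i$th comparison uses the threshold inserted at step $i$ in $C_{i-d-1}$. If this threshold splits $C_{i-1}$, let $C_i$ be the part indicated by the answer. Otherwise let $C_i=C_{i-1}$. Each finite endpoint of $C_m$ is supported by an observed comparison, so the argument of Lemma 4.1 applies. //

**PROOF OF THEOREM 5.1.** Redefine $K=\kappa/\log b$ and $H=K/n$. By (5.1), $K=(\log n)^{o(1)}$, and clearly $K\to\infty$.

For the lower bound, repeat the proof of Theorem 3.1. The observations in $I_j$ are consecutive. Given its offset, each is a monotone function of $a_j$. By Lemma 5.1(a), the count $2^k$ in (3.2) may be replaced by
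$$\nu(k)\le(d+1)(\log n)^{1-\epsilon}=o(\log n).$$
The rest of that proof is unchanged.

For the upper bound, retain $\eta,\theta,R$ from Section 4 and take
$$m=\left\lceil\frac{\sqrt{\kappa\log(d+2)}}{\log b}\right\rceil,\qquad Q=\lfloor b^{m-d}/\kappa^2\rfloor.$$
Then $m\log b\sim\sqrt{\kappa\log(d+2)}$. Both $d\log b\le\log(d+1)$ and $\log\kappa$ are $o(m\log b)$. It follows that $d=o(m)$ and
$$\log Q\sim m\log b=m\kappa/K,\qquad K/m\sim\sqrt{\kappa/\log(d+2)}.$$
All the conditions in (4.4) therefore hold.

In each round, use the first $m-d$ observations for the search and ignore the last $d$. The resulting cell is then known before the next round starts. By Lemma 5.1(b), the search can handle
$$\nu(m-d)\ge\kappa^2Q\ge2(R+1)(Q+1)$$
cells, as required. The bursts are treated in the same way and use $O((d+1)\log n)=o(n)$ observations. So $\ell\sim\epsilon H$ still holds, and Steps 2–6 of the proof of Theorem 4.1 apply without change. //

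The proof of Corollary 4.2 also applies with delay. Under the same condition on $d$, the minimax $L^1$ error for bounded variation is asymptotic to $L(\log\log n)/(2n\log b_d)$.

## 6. Complements

We first confirm that the iterated logarithm is caused by the fixed clock. Suppose that the number of comparisons made at each time $j/J$ may depend on the answers. Ordinary differential coding then attains the order $n^{-r}$, as follows.

Put $\eta=J^{-r}$, and find the first $r$ values $f(j/J)$ to within $\eta$ by bisection. Predict each later value by polynomial extrapolation from the preceding $r$ estimates. The prediction error is at most $|\Delta_j^rf|+2^r\eta$, where $\Delta_j^rf$ is the corresponding $r$th difference. Move the threshold from the prediction toward the value, in steps of $\eta$, until the sign changes. This finds the value to within $\eta$ after $O(1+|\Delta_j^rf|/\eta)$ comparisons. Since
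$$\sum_j|\Delta_j^rf|\le CJ^{1-r}\|f^{(r)}\|_1,$$
the total number of comparisons is $O(J)$. Piecewise polynomial interpolation then has $L^p$ error $O(J^{-r})$. Thus a bounded number of comparisons per grid point suffices on average, but by Theorem 3.1 they cannot be allotted beforehand.

The same argument shows why $p=\infty$ is excluded from (1.1). In that case every $|\Delta_j^rf|/\eta$ is bounded. A fixed clock with repeated times then achieves uniform error $O(n^{-r})$.

Some extra observations near $t=0$ are necessary whenever $(r,p)\ne(1,1)$. Suppose that $t_i=i/n$ exactly, and let $k=\lfloor\frac12(r-1/p)\log_2n\rfloor$. Over all possible histories, the first $k$ comparisons use fewer than $2^k$ thresholds. Some constant in $[-B/2,B/2]$ is at distance at least $B2^{-k-1}$ from all of them. Add to this constant a rescaled smooth bump, supported in $(0,k/n)$, whose $r$th derivative has $L^p$ norm $L$. The height of the bump is $O((k/n)^{r-1/p})=o(2^{-k})$, so no bit changes. The worst error on this clock is therefore at least a constant multiple of $((\log n)/n)^r$. The argument also covers $p=\infty$. It shows that the rate $(\log n)/n$ of Karr and Serfling for Lip 1 cannot be improved on an exactly uniform clock.

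Finally, the estimator (4.10) needs to look ahead only a time $O(H)$, that is, $O(\log\log n)$ ticks of the regular clock. If no look-ahead is allowed, the predictors $\Pi_j$ may serve as the reconstruction. By (4.9), their $L^p$ error outside the two end stages is still $O(H^r)$. We have not determined the best constant for such strictly causal reconstruction.
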